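# Convergence and Iteration Complexity of Maximum Smoothed Likelihood for Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The majorization-minimization algorithm of Levine, Hunter and Chauveau for mixtures of product densities is known never to increase its objective. We strengthen this descent property to a convergence theorem and a nearly sharp bound on the number of iterations. We assume that the data lie in a fixed compact set and that the kernel is positive, continuous and satisfies a chi-squared condition, as the Gaussian kernel does. Then at most $C\varepsilon^{-1}\log^\nu(1/\varepsilon)$ iterations lower the objective by more than $\varepsilon^2$, whereas earlier results give a bound of order $\varepsilon^{-2}$. The constants depend on the number of components, the compact set, the kernel and its bandwidth, but not on the sample size, the data or the starting point. For the Gaussian kernel in two or more dimensions, the power $\varepsilon^{-1}$ cannot be improved, and the order $\varepsilon^{-2}$ is attained if the bandwidth may shrink with $\varepsilon$. Under the same assumptions on the data and kernel, and from every starting point, the mixing proportions and the densities of all components with positive limiting proportion converge at a polynomial rate to a stationary point. The results cover both the sample and the population algorithm.

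**Keywords:** iteration complexity, Łojasiewicz inequality, MM algorithms, nonparametric mixtures, quantitative Sard theorem

## 1 Introduction

Consider observations in $R^r$ whose density is modelled as

$$g_\theta(\mathbf x)=\sum_{j=1}^m\lambda_j\prod_{k=1}^r f_{jk}(x_k). \tag{1}$$

The number $m\ge2$ is given, and $\theta$ collects the unknown proportions $\lambda_j$ and univariate densities $f_{jk}$. Following work of Hall and Zhou (2003), Allman et al. (2009) showed that $\theta$ is identifiable when $r\ge3$ and a linear independence condition holds. Benaglia et al. (2009) proposed an EM-like method for fitting (1). Levine et al. (2010) modified it into a majorization-minimization (MM) algorithm for a smoothed negative loglikelihood $\ell$, which we normalize per observation. For the iterates $\theta^0,\theta^1,\dots$ of that algorithm, write

$$\ell_t=\ell(\theta^t),\qquad \Delta_t=\ell_t-\ell_{t+1},\qquad T(\varepsilon)=\#\{t\ge0:\Delta_t>\varepsilon^2\}. \tag{2}$$

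The stopping rule $\Delta_t\le\varepsilon^2$ is met at some $t\le T(\varepsilon)$.

The main theorem of Levine et al. (2010) states that $\Delta_t\ge0$. The strongest refinement known to us is due to Zhu and Hunter (2016), who expressed $\Delta_t$ as a sum of Kullback-Leibler divergences. Their formula bounds the length of step $t$ by a multiple of $\Delta_t^{1/2}$. Since $\ell$ is bounded below, the squared step lengths are summable and $T(\varepsilon)=O(\varepsilon^{-2})$. Kunstner et al. (2021) give a bound of the same order for EM in exponential families. Square-summable steps do not, however, force a sequence to converge.

Du Roy de Chaumaray et al. (2025) study the statistical accuracy of the minimizer of $\ell$. Both that paper and the appendix of Levine et al. (2010) also state that, when the proportions are frozen, the iteration tends to the global minimizer over the densities. We do not use these statements, and Section 5.2 shows that their conclusion can fail in our setting. As far as we know, convergence of the full algorithm has not been proved.

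We work with an arbitrary target distribution on a compact set, and with positive continuous kernels satisfying condition (3) below. Neither identifiability nor correctness of model (1) is needed. There are three conclusions.

- **A uniform bound.** We have $T(\varepsilon)\le C\varepsilon^{-1}\log^\nu(1/\varepsilon)$, with constants that depend on the bandwidth but not on the target or the start (Theorem 1).
- **Convergence.** For each target, the steps are summable. The proportions, and the densities of the components whose proportions do not vanish, converge at a polynomial rate. Every cluster point is stationary (Theorem 2).
- **Sharpness.** For the Gaussian kernel and $r\ge2$, the uniform bound is optimal up to its logarithmic factor, and convergence need not be geometric (Theorem 3). No bound better than order $\varepsilon^{-2}$ holds uniformly in the bandwidth (Theorem 4).

Proofs of convergence based on the inequality of Łojasiewicz (1963) are well established (Absil et al., 2005; Attouch and Bolte, 2009). For gradient descent, Josz (2023) obtains length bounds that are uniform over bounded sets of starting points, and with them a complexity of $o(\varepsilon^{-1})$. Chen and So (2026) and Chen et al. (2026) treat Bregman methods with limits on the boundary; the latter use a square-root parametrization, as we do for the proportions. These results concern one objective on a finite-dimensional space. The population algorithm is infinite-dimensional, and for a sample the constants in such arguments depend on the data and on their number.

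Our main step is therefore a reduction of the objective to an analytic function of $d$ variables, where $d$ and the bounds on the function are the same for every target. It is a Lyapunov-Schmidt reduction in the spirit of Simon (1983), but it is global and remains valid as proportions tend to zero. We then count iterations with the theory of near-critical values of Yomdin (1983).

## 2 Smoothing and the descent identity

Let $\Omega=\Omega_1\times\dots\times\Omega_r\subset R^r$ be compact, and let $G$ be any probability measure on $\Omega$. An empirical distribution gives the sample algorithm, and $dG=g\,d\mathbf x$ gives the population algorithm.

For each $k$, let $U_k$ be an interval and let $\kappa_k:\Omega_k\times U_k\to(0,\infty)$ be continuous. **We assume throughout** that, for some $B<\infty$,

$$\int_{U_k}\kappa_k(x,u)\,du=1,\qquad \int_{U_k}\frac{\kappa_k(x,u)^2}{\kappa_k(x',u)}\,du\le B\qquad(x,x'\in\Omega_k). \tag{3}$$

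The usual choice is $\kappa_k(x,u)=K_h(u-x)$ with $U_k=R$. For the Gaussian kernel the second integral equals $\exp\{(x-x')^2/h^2\}$, so (3) holds. It also holds whenever $\log K$ is Lipschitz, as for the Laplace, logistic and Student kernels, and for the kernels on compact intervals of Zhu and Hunter (2016). A positive continuous kernel truncated to a compact interval is covered once it is renormalized.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $m$, $r$, $\Omega$ and the kernels. Constants that may also depend on $G$ are written $C_G$. We write $\|\cdot\|$ for the supremum norm and $D(\cdot\,|\,\cdot)$ for Kullback-Leibler divergence.

Define the smoothed marginal $\bar g_k(u)=\int\kappa_k(x_k,u)\,dG(\mathbf x)$ and the averaging operators

$$\mathcal S_k\psi(x)=\int\kappa_k(x,u)\psi(u)\,du,\qquad 
\mathcal A_kp(u)=\frac1{\bar g_k(u)}\int\kappa_k(x_k,u)p(\mathbf x)\,dG(\mathbf x).$$

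Both preserve positivity and constants, so both have norm one. When $p$ and $\mathcal S_k|\psi|$ are bounded, Fubini's theorem gives

$$\int p(\mathbf x)\,\mathcal S_k\psi(x_k)\,dG(\mathbf x)=\int(\mathcal A_kp)\,\psi\,\bar g_k\,du. \tag{4}$$

Call $f$ a *kernel mixture* if $f=\int\kappa_k(x',\cdot)\,dP(x')$ for a probability measure $P$ on $\Omega_k$. For such $f$, Jensen's inequality and (3) give

$$\int\frac{\kappa_k(x,u)^2}{f(u)}\,du\le B,\qquad 0\le D(\kappa_k(x,\cdot)\,|\,f)\le L:=\log B. \tag{5}$$

For a parameter $\theta$ whose densities are kernel mixtures, put

$$\phi_{jk}=\mathcal S_k\log(f_{jk}/\bar g_k),\qquad \phi_j(\mathbf x)=\sum_k\phi_{jk}(x_k).$$

Each $\phi_{jk}(x)$ is a difference of two divergences as in (5), so $\|\phi_{jk}\|\le L$. Similarly $\mathcal S_k|\log(f_{jk}/\bar g_k)|\le2L+4$, so (4) applies to these logarithms. Define

$$M=\sum_j\lambda_je^{\phi_j},\qquad \ell(\theta)=-\int\log M\,dG. \tag{6}$$

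The function $e^{\phi_j}$ is the nonlinearly smoothed density $\mathcal Nf_j$ of Levine et al. (2010), divided by a factor free of $j$ and $\theta$. This division shifts their objective by a constant and does not affect the algorithm, which alternates the following steps.

- **E-step.** Given $\theta$, form the weights $w_j=\lambda_je^{\phi_j}/M$.
- **M-step.** Given weights $w$, set $\lambda'_j=\int w_j\,dG$ and $f'_{jk}=\bar g_k\,\mathcal A_k(w_j/\lambda'_j)$.

A *start* is any collection of measurable weights $w_j^{-1}\ge0$ that sum to one and have positive integrals. This includes weights computed from an initial parameter value. For $t\ge0$, let $\theta^t$ be the M-step of $w^{t-1}$ and let $w^t$ be the E-step of $\theta^t$. Every $f^t_{jk}$ is a kernel mixture. With

$$\gamma_j=\int\frac{e^{\phi_j}}M\,dG,\qquad p_j=\frac{e^{\phi_j}}{\gamma_jM}, \tag{7}$$

we have $w_j=\lambda_j\gamma_jp_j$, and the iteration reads

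$$\lambda_j^{t+1}=\lambda_j^t\gamma_j^t,\qquad f_{jk}^{t+1}=\bar g_k\,\mathcal A_kp_j^t. \tag{8}$$

Since $\|\phi^t_{jk}\|\le L$,

$$c\le M^t,\ \gamma_j^t,\ p_j^t,\ f_{jk}^{t+1}/\bar g_k\le C\qquad(t\ge0). \tag{9}$$

These bounds hold however small the proportions become.

For weights $w$ with M-step $\theta'$, define the free energy, as in Neal and Hinton (1998), by

$$\mathcal E(w)=\sum_j\int w_j\log\frac{w_j}{\lambda'_j}\,dG-\sum_{j,k}\lambda'_jD(f'_{jk}\,|\,\bar g_k)
=\sum_j\int w_j\log\frac{w_j}{\lambda'_je^{\phi'_j}}\,dG. \tag{10}$$

The two expressions agree by (4). The identities in the next lemma add up to the formula of Zhu and Hunter (2016, Proposition 3.2).

**Lemma 1.** *For $t\ge0$,*

$$\ell_t-\mathcal E(w^t)=D(\lambda^{t+1}\,|\,\lambda^t)+\sum_{j,k}\lambda_j^{t+1}D(f_{jk}^{t+1}\,|\,f_{jk}^t), \tag{11}$$

*and for $t\ge-1$,*

$$\mathcal E(w^t)-\ell_{t+1}=\int D(w^t(\mathbf x)\,|\,w^{t+1}(\mathbf x))\,dG(\mathbf x). \tag{12}$$

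*Moreover, $\sum_t\Delta_t\le(r+1)\log m$.*

**Proof:** In the last expression of (10), substitute $w_j^t=\lambda_j^te^{\phi_j^t}/M^t$ and use (4) to get (11). Substituting $\lambda_j^{t+1}e^{\phi_j^{t+1}}=M^{t+1}w_j^{t+1}$ instead gives (12).

Since $w_j\le1$, the first sum in (10) lies in $[0,\log m]$. Since $\lambda'_jf'_{jk}\le\bar g_k$, the second lies in $[0,r\log m]$. Thus $\ell_0\le\mathcal E(w^{-1})\le\log m$ and $\ell_t\ge\mathcal E(w^t)\ge-r\log m$. □

Write $f_j=\prod_kf_{jk}$ and measure the length of a step by

$$d_t=\sum_j\int|\lambda_j^{t+1}f_j^{t+1}-\lambda_j^tf_j^t|\,d\mathbf u.$$

Pinsker's inequality and (11) give $d_t\le(2\Delta_t)^{1/2}$. We also need a bound in supremum norm. For an array $\psi=(\psi_{jk})$ of bounded functions, let

$$|\psi|_\lambda=\sum_{j,k}\lambda_j^{1/2}\|\psi_{jk}\|.$$

**Lemma 2.** *For $t\ge1$,*

$$\sigma_t:=|\phi^t-\phi^{t+1}|_{\lambda^t}+\sum_j(\lambda_j^t)^{1/2}|\log\gamma_j^t|\le C\Delta_t^{1/2}.$$

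**Proof:** On a compact subset of $(0,\infty)$ we have $y\log y-y+1\ge c\log^2y$. By (8) and (9), it follows that

$$D(\lambda^{t+1}\,|\,\lambda^t)\ge c\sum_j\lambda_j^t\log^2\gamma_j^t,\qquad 
D(f_{jk}^{t+1}\,|\,f_{jk}^t)\ge c\int\bar g_k\log^2\frac{f_{jk}^{t+1}}{f_{jk}^t}\,du.$$

By the Cauchy-Schwarz inequality and (5) with $f=\bar g_k$, the last integral is at least $B^{-1}\|\phi_{jk}^{t+1}-\phi_{jk}^t\|^2$. Finally, $\lambda_j^{t+1}\ge c\lambda_j^t$, and the right side of (11) is at most $\Delta_t$. □

Since $M^{t+1}-M^t=\sum_j\lambda_j^t(\gamma_j^te^{\phi_j^{t+1}}-e^{\phi_j^t})$, Lemma 2 also gives

$$\|\lambda^{t+1}-\lambda^t\|+\|M^{t+1}-M^t\|\le C\Delta_t^{1/2}\qquad(t\ge1). \tag{13}$$

## 3 Reduction to finitely many variables

We now treat $\phi=(\phi_{jk})$ as a free variable in the Banach space of arrays of bounded complex Borel functions, with $\phi_{jk}$ defined on $\Omega_k$. We parametrize the proportions by $\lambda_j=s_j^2/\sum_is_i^2$ with $s\in\mathbb C^m$. Define $M$, $\gamma_j$ and $p_j$ by (6) and (7), let $w_j=\lambda_j\gamma_jp_j$, and put

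$$\Psi_{jk}=\log\mathcal A_kp_j,\qquad \Phi_{jk}=\mathcal S_k\Psi_{jk},\qquad \Phi_j(\mathbf x)=\sum_k\Phi_{jk}(x_k),$$

$$F(s,\phi)=-\int\log M\,dG+\sum_j\int w_j(\phi_j-\Phi_j-\log\gamma_j)\,dG. \tag{14}$$

At a real point with all $\lambda_j>0$, equation (10) shows that $F(s,\phi)=\mathcal E(w)$. The advantage of (14) is that it contains no $\log\lambda_j$. At real points we also define the residual

$$\sigma(s,\phi)=|\phi-\Phi(s,\phi)|_\lambda+\sum_j\lambda_j^{1/2}|\log\gamma_j|.$$

With $s_j^t=(\lambda_j^t)^{1/2}$, we have $\Phi(s^t,\phi^t)=\phi^{t+1}$ and $\sigma(s^t,\phi^t)=\sigma_t$.

Let $Z$ be the set of real $(s,\phi)$ with $\sum_js_j^2=1$ and $\|\phi\|\le L+1$. For any set $A$, let $A_\rho$ be its open complex $\rho$-neighborhood in the supremum norm.

**Lemma 3.** *There is $\rho\in(0,1)$, independent of $G$, such that $\Psi$, $\Phi$ and $F$ are holomorphic and bounded by $C$ on $Z_{3\rho}$. Their derivatives are bounded by $C$ on $Z_{2\rho}$.*

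**Proof:** On $Z$, the quantities $\sum_js_j^2$, $M$, $\gamma_j$, $p_j$ and $\mathcal A_kp_j$ take values in $[c,C]$. Each is built from $(s,\phi)$ and its predecessors in this list by sums, products, exponentials, reciprocals and linear operators of norm one. The target $G$ enters only through those operators.

Going through the list in order, we see that for small $\rho$ a perturbation of size $3\rho$ changes each quantity by at most $C\rho$. Choose $\rho$ so that all real parts stay above $c/2$. Reciprocals and principal logarithms are then bounded holomorphic operations in the algebra of bounded functions. This proves the first claim, and Cauchy's estimate gives the second. □

A dot will denote the derivative in a real direction $(\dot s,\dot\phi)$.

**Lemma 4.** *At every real point with $s\ne0$,*

$$\dot F=\sum_j\int\dot w_j(\phi_j-\Phi_j-\log\gamma_j)\,dG. \tag{15}$$

*At every point of $Z$,*

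$$|\dot F|\le C\sigma(s,\phi)\,(\|\dot s\|+\|\dot\phi\|). \tag{16}$$

*If in addition $\dot s=0$, then*

$$|\dot\Psi|_\lambda+\sum_j\lambda_j^{1/2}|\dot\gamma_j/\gamma_j|\le C|\dot\phi|_\lambda,\qquad |\dot F|\le C\sigma(s,\phi)\,|\dot\phi|_\lambda. \tag{17}$$

**Proof:** By (4) and $\int p_j\,dG=1$,

$$\int p_j\dot\Phi_j\,dG=\sum_k\int(\mathcal A_kp_j)\dot\Psi_{jk}\,\bar g_k\,du=\sum_k\int(\mathcal A_k\dot p_j)\,\bar g_k\,du=r\int\dot p_j\,dG=0.$$

The first term of (14) has derivative $-\sum_j\dot\lambda_j\gamma_j-\sum_j\int w_j\dot\phi_j\,dG$. The second has derivative equal to the right side of (15) plus $\sum_j\int w_j\dot\phi_j\,dG-\sum_j\lambda_j\dot\gamma_j$. The extra terms cancel because $\sum_j\lambda_j\gamma_j=1$ identically. This proves (15).

On $Z$ we have $\dot\lambda_j=2s_j\dot s_j-2s_j^2\sum_is_i\dot s_i$. Hence $\|\dot w_j\|\le C\lambda_j^{1/2}(\|\dot s\|+\|\dot\phi\|)$, and (16) follows from (15).

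If $\dot s=0$, then $\|\dot M\|\le C\sum_{j,k}\lambda_j\|\dot\phi_{jk}\|\le C|\dot\phi|_\lambda$. Put $\beta_j=\sum_k\|\dot\phi_{jk}\|+|\dot\phi|_\lambda$. Then $|\dot\gamma_j|$, $\|\dot p_j\|$ and $\|\dot\Psi_{jk}\|$ are at most $C\beta_j$, and $\|\dot w_j\|\le C\lambda_j\beta_j$. Since $\lambda_j^{1/2}\beta_j\le2|\dot\phi|_\lambda$, both parts of (17) follow. □

A component with a tiny proportion may move a long way while $\Delta_t$ is small. The weighted estimates (17) make such a component harmless in the following reduction.

**Lemma 5.** *There are an integer $d$ and a compact set $\Xi\subset R^d$, both independent of $G$, with the following property. For every $G$ there is a holomorphic function $R_G$ on $\Xi_\rho$, real at real points and bounded by $C$, such that for every start and every $t\ge1$, some $\xi^t\in\Xi$ satisfies*

$$|\nabla R_G(\xi^t)|\le C\Delta_t^{1/2},\qquad |R_G(\xi^t)-\ell_t|\le C\Delta_t. \tag{18}$$

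**Proof:** We first construct $R_G$. Let $\omega>0$. By Scheffé's lemma, $x\mapsto\kappa_k(x,\cdot)$ is continuous from $\Omega_k$ into $L_1$. We may therefore partition $\Omega_k$ into finitely many Borel cells, each with a marked point, so that the kernel at any point is within $L_1$ distance $\omega$ of the kernel at the marked point of its cell. Let $Q$ replace a function, on each cell, by its value at the marked point. Then

$$\|Q\|\le1,\qquad\|(I-Q)\mathcal S_k\psi\|\le\omega\|\psi\|. \tag{19}$$

We apply $Q$ to arrays entry by entry. Fix $\omega$ so that $\omega C\le\rho/2$ for the constants $C$ of Lemmas 3 and 4. This choice does not involve $G$.

Identify an array $y$ in the range of $Q$ with its finite list of values, and set

$$\Xi=\Big\{(s,y)\text{ real}:\ \sum_js_j^2=1,\ \|y\|\le L\Big\}\subset R^d.$$

For $(s,y)\in\Xi_\rho$, Lemma 3 and (19) show that $v\mapsto(I-Q)\Phi(s,y+v)$ maps the ball $\|v\|\le\rho$ into itself with Lipschitz constant at most $1/2$. Its iterates from $v=0$ are holomorphic in $(s,y)$ and converge uniformly. Adding $y$ to their limit gives a holomorphic map $H$, real at real points, such that

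$$H(s,y)=y+(I-Q)\Phi(s,H(s,y)),\qquad\|H(s,y)-y\|\le\rho. \tag{20}$$

On $\Xi$ we have $(s,H(s,y))\in Z$, and the derivative of $H$ is bounded by $C$ by Cauchy's estimate. Define $R_G(s,y)=F(s,H(s,y))$. By Lemma 3 it is holomorphic and bounded by $C$.

Now fix $t\ge1$. Write $(s,\phi)=(s^t,\phi^t)$, $\xi^t=(s,Q\phi)\in\Xi$ and $H=H(\xi^t)$. By (20),

$$\phi-H=(I-Q)\{\phi-\Phi(s,\phi)\}+(I-Q)\{\Phi(s,\phi)-\Phi(s,H)\}.$$

The segment from $(s,\phi)$ to $(s,H)$ lies in $Z$. Hence (17) and (19) give $|\phi-H|_\lambda\le2\sigma_t+\frac12|\phi-H|_\lambda$, that is,

$$|\phi-H|_\lambda\le4\sigma_t.$$

By the first part of (17), $\sigma\le C\sigma_t$ along the whole segment. The chain rule and (16) now give $|\nabla R_G(\xi^t)|\le C\sigma_t$. Integrating the second part of (17) along the segment gives $|R_G(\xi^t)-F(s,\phi)|\le C\sigma_t^2$. Finally, $F(s,\phi)=\mathcal E(w^t)$ lies between $\ell_{t+1}$ and $\ell_t$ by Lemma 1. An application of Lemma 2 completes the proof. □

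## 4 Convergence of the algorithm

### 4.1 A bound for all targets

Lemma 5 says that when the algorithm moves slowly, $\ell_t$ is close to a value taken by $R_G$ at a nearly critical point. A bounded analytic function has few such values. The following form of the quantitative Sard theorem of Yomdin (1983) is proved in the Appendix.

**Lemma 6.** *Let $\Xi\subset R^d$ be compact and let $0<\rho<1$. Suppose that $R$ is holomorphic on $\Xi_\rho$, real at real points and bounded by $A$. For $0<\varepsilon\le1/2$, the set $\{R(\xi):\xi\in\Xi,\ |\nabla R(\xi)|\le\varepsilon\}$ is covered by at most $A'\log^\nu(1/\varepsilon)$ intervals of length $\varepsilon$. Here $\nu$ depends only on $d$, and $A'$ only on $\Xi$, $\rho$ and $A$.*

For $0<\varepsilon\le1/2$, let

$$J(\varepsilon)=\{t\ge1:\varepsilon/2<\Delta_t^{1/2}\le\varepsilon\}.$$

Because $\ell_t$ is nonincreasing, its values at distinct members of $J(\varepsilon)$ differ by more than $\varepsilon^2/4$. So for any interval $I$ of length $|I|$,

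$$\#\{t\in J(\varepsilon):\ell_t\in I\}\le1+4|I|/\varepsilon^2. \tag{21}$$

Apply Lemma 6 to $R_G/C$, with $C$ as in (18). It shows that the values $\ell_t$, $t\in J(\varepsilon)$, lie in at most $C\log^\nu(1/\varepsilon)$ intervals of length $C\varepsilon$. By (21),

$$\#J(2^{-i})\le C2^ii^\nu\qquad(i\ge1). \tag{22}$$

This estimate yields our main result.

**Theorem 1.** *Let the kernels be positive and continuous and satisfy (3). There are constants $C$ and $\nu$, depending only on $m$, $r$, the compact set $\Omega$ and the kernels, such that for every probability measure $G$ on $\Omega$ and every start,*

$$T(\varepsilon)\le\frac C\varepsilon\log^\nu\frac1\varepsilon\quad(0<\varepsilon\le1/2),\qquad\sum_{t<N}d_t\le C\log^{\nu+1}N\quad(N\ge2).$$

**Proof:** By Lemma 1, the index $t=0$ and the indices with $\Delta_t>1/4$ number at most $C$, and their steps have total length at most $C$. Every other index counted by $T(\varepsilon)$ belongs to some $J(2^{-i})$ with $2^{-i}>\varepsilon$. Summing (22) over these $i$ proves the first bound.

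For the second, recall that $d_t\le(2\Delta_t)^{1/2}$. The indices $t<N$ with $\Delta_t^{1/2}\le1/N$ contribute at most $\sqrt2$. Each $J(2^{-i})$ with $2^i<N$ contributes at most $Ci^\nu$. □

### 4.2 The limit for a given target

Consider a parameter $\theta$ with all $f_{jk}/\bar g_k$ bounded away from zero and infinity. We call it *stationary* if, for all $j$ and $k$,

$$f_{jk}=\bar g_k\,\mathcal A_kp_j,\qquad\gamma_j\le1,\qquad\lambda_j(\gamma_j-1)=0. \tag{23}$$

We have $\partial\ell/\partial\lambda_j=-\gamma_j$, and the functional derivative of $\ell$ in $f_{jk}$ is $-\lambda_j\gamma_j\bar g_k(\mathcal A_kp_j)/f_{jk}$. A stationary point is therefore a fixed point of (8) that satisfies the Karush-Kuhn-Tucker conditions, including those on the boundary of the simplex. Cluster points below refer to convergence of $\lambda$ and uniform convergence of the ratios $f_{jk}/\bar g_k$.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $G$. There are $\delta\in(0,1)$ and $C_G$, both depending on $G$, such that the following hold for every start.*

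*(i) $T(\varepsilon)\le C_G\,\varepsilon^{-(1-\delta)}$ for $0<\varepsilon\le1/2$, and $\sum_td_t\le\sum_t(2\Delta_t)^{1/2}\le C_G$.*

*(ii) The proportions converge to a limit $\lambda^\infty$. For each $j$ with $\lambda_j^\infty>0$, the densities $f^t_{jk}$ converge to densities $f_{jk}^\infty$, and*

$$\|\lambda^t-\lambda^\infty\|+\|f_{jk}^t/f_{jk}^\infty-1\|=O\big(t^{-\delta/(1-\delta)}\big),\qquad \ell_t-\ell_\infty=O\big(t^{-(1+\delta)/(1-\delta)}\big).$$

*Here $\ell_\infty=\lim\ell_t$, and the implied constants may depend on the start.*

*(iii) The sequence $\theta^t$ has cluster points, and all of them are stationary.*

**Proof:** (i) The gradient inequality of Łojasiewicz (1963) says the following. If $R$ is real analytic near $\xi_0$, then $|R(\xi)-R(\xi_0)|\le A|\nabla R(\xi)|^{1+\delta}$ near $\xi_0$, for some $A$ and some $\delta\in(0,1)$. Cover $\Xi$ by finitely many such neighborhoods for $R_G$. Let $\delta$ be the least of their exponents, and let $V$ be the finite set of values of $R_G$ at their centers. Since $\nabla R_G$ and $\Delta_t$ are bounded, (18) gives

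$$\operatorname{dist}(\ell_t,V)\le C_G\,\Delta_t^{(1+\delta)/2}\qquad(t\ge1). \tag{24}$$

By (21), $\#J(2^{-i})\le C_G2^{i(1-\delta)}$. Summing as in the proof of Theorem 1 gives both claims.

(ii) Put $u_t=\ell_t-\ell_\infty$. We first show that

$$u_t=O\big(t^{-(1+\delta)/(1-\delta)}\big),\qquad\sum_{i\ge t}\Delta_i^{1/2}=O\big(t^{-\delta/(1-\delta)}\big), \tag{25}$$

following the argument of Attouch and Bolte (2009). This is trivial if some $u_t$ vanishes, so suppose that none does.

By (24), $\ell_\infty\in V$, and for large $t$ it is the point of $V$ nearest to $\ell_t$. Thus $\Delta_t\ge u_t^{2/(1+\delta)}/C_G$ for large $t$. With $q=(1-\delta)/(1+\delta)$, convexity gives

$$u_{t+1}^{-q}-u_t^{-q}\ge q\,u_t^{-q-1}\Delta_t\ge q/C_G,$$

which proves the first part of (25). Concavity gives

$$\Delta_t^{1/2}\le C_G\,\Delta_t\,u_t^{-1/(1+\delta)}\le C_G\big(u_t^{\delta/(1+\delta)}-u_{t+1}^{\delta/(1+\delta)}\big),$$

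and summing proves the second part.

By (13) and (25), $\lambda^t$ and $M^t$ converge uniformly at the rate $t^{-\delta/(1-\delta)}$. If $\lambda_j^\infty>0$, Lemma 2 shows that $\phi_j^t$ does too. By (7), (8) and (9), so do $p_j^t$ and $f_{jk}^{t+1}/\bar g_k$, and the limit of the latter is bounded away from zero. This proves (ii).

(iii) For $t\ge1$, the functions $\phi_{jk}^t$ are images under $\mathcal S_k$ of uniformly bounded functions, so they are bounded and equicontinuous. The Arzelà-Ascoli theorem and (8) therefore provide cluster points.

Now take any $j$, whether or not its proportion vanishes in the limit. Jensen's inequality, (4) and (13) give

$$\log\frac{\gamma_j^{t+1}}{\gamma_j^t}=\log\int p_j^t\,e^{\phi_j^{t+1}-\phi_j^t}\frac{M^t}{M^{t+1}}\,dG\ \ge\ \sum_kD(f_{jk}^{t+1}\,|\,f_{jk}^t)-C\Delta_t^{1/2}.$$

The sequence $\log\gamma_j^t+C\sum_{i<t}\Delta_i^{1/2}$ is thus nondecreasing for $t\ge1$, and it is bounded by (9) and (i). Hence $\gamma_j^t$ converges, and the divergences in the display are summable.

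Since $\lambda_j^{t+1}=\lambda_j^t\gamma_j^t$ and $0<\lambda_j^t\le1$, the limit of $\gamma_j^t$ is at most one, and it equals one if $\lambda_j^\infty>0$. By Pinsker's inequality, $f_{jk}^{t+1}-f_{jk}^t\to0$ in $L_1$. Passing to the limit in (7) and (8) along a convergent subsequence gives (23). □

## 5 Block structure and examples

### 5.1 Coordinates that share a density

Levine et al. (2010, Section 5.1) also allow blocks of identically distributed coordinates. Suppose that $\Omega_k$ and $\kappa_k$ are the same within each block. Their algorithm is then obtained by replacing $\kappa_k(x_k,u)$, in the definitions of $\bar g_k$ and $\mathcal A_k$, by the average of $\kappa_k(x_l,u)$ over the coordinates $l$ in the block of $k$.

The operators $\mathcal A_k$ remain averages, and all densities remain kernel mixtures. Identity (4) holds after summation over a block, provided $\psi$ is common to the block, and this is the only form in which the proofs need it. Theorems 1 and 2 therefore hold for the block algorithm as well.

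### 5.2 A two-point sample

In the rest of this section we return to model (1). We take $r\ge2$, $\Omega=[-1,1]^r$ and the Gaussian kernel on $R$ with bandwidth $h\le1$. It suffices to give examples with $m=2$. Indeed, dividing the second starting weight into $m-1$ equal parts produces identical components and changes neither $M^t$ nor $\Delta_t$.

Let the sample consist of the points $zbh(1,\dots,1)$, $z=\pm1$, where $0<b\le1$. Write the weight of the first component at these points as $w(z)=\lambda+az\in(0,1)$, and put $\vartheta(u)=\tanh(bu/h)$. The M-step gives proportions $(\lambda,1-\lambda)$ and densities

$$f_{jk}=\bar g_k(1+\mu_j\vartheta),\qquad\mu_1=\frac a\lambda,\quad\mu_2=-\frac a{1-\lambda}.$$

Expanding the even part of $(1+y)\log(1+y)$ in (10), we obtain

$$\mathcal E(\lambda,a)=\sum_{q\ge1}\frac{1-\alpha_q}{2q(2q-1)}\big\{\lambda\mu_1^{2q}+(1-\lambda)\mu_2^{2q}\big\},\qquad\alpha_q=r\int\vartheta^{2q}\bar g_1\,du.$$

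The $\alpha_q$ are continuous in $b$, do not depend on $h$, and decrease strictly in $q$. With $P=\lambda(1-\lambda)$,

$$\mathcal E(\lambda,a)=(1-\alpha_1)\frac{a^2}{2P}+(1-\alpha_2)\frac{(1-3P)a^4}{12P^3}+\mathcal R(\lambda,a). \tag{26}$$

The remainder $\mathcal R$ is nonnegative if $\alpha_2<1$. Using subscripts for partial derivatives, we have $\mathcal R,\mathcal R_\lambda=O(a^6)$ and $\mathcal R_a=O(|a|^5)$ as $a\to0$, uniformly in $b$ and in $\lambda\in[1/5,2/5]$.

Let $w'(z)=\lambda'+a'z$ be the weight one iteration later. Since $\sum_j\dot w_j=0$, identity (15) can be written $\dot{\mathcal E}=\sum_j\int\dot w_j\log(w_j/w'_j)\,dG$. Here this says

$$\operatorname{logit}w'(z)=\operatorname{logit}w(z)-\mathcal E_\lambda-z\,\mathcal E_a. \tag{27}$$

Now $w(z)\{1-w(z)\}=P+(1-2\lambda)az-a^2$. So for $\lambda\in[1/5,2/5]$ and small $a$, a Taylor expansion of (27) gives

$$\begin{aligned}
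\lambda'-\lambda&=O\big(|\mathcal E_\lambda|+|a\mathcal E_a|+|\nabla\mathcal E|^2\big),\\
a'-a&=-P\mathcal E_a+O\big(|a\mathcal E_\lambda|+a^2|\mathcal E_a|+|\nabla\mathcal E|^2\big).
\end{aligned} \tag{28}$$

It remains to choose $b$. As $b\to0$, $\alpha_1\to0$. At $b=1$ we have $\int u\vartheta\bar g_1\,du=h$ and $\int u^2\bar g_1\,du=2h^2$, so the strict Cauchy-Schwarz inequality gives $\alpha_1>r/2\ge1$. For small $\eta>0$, let $b(\eta)$ be the least $b$ with $\alpha_1=1+\eta^2$. As $\eta\downarrow0$, $b(\eta)$ decreases to some $b_0>0$, at which $\alpha_1=1$ and $c_0:=1-\alpha_2>0$.

**Theorem 3.** *Let $m\ge2$, $r\ge2$ and $\Omega=[-1,1]^r$, and use the Gaussian kernel with a fixed bandwidth $h\le1$.*

*(i) There is $c>0$ such that, for every small $\varepsilon>0$, some sample of size two and some start give $\Delta_t>\varepsilon^2$ for all $t<c/\varepsilon$.*

*(ii) For some sample of size two and some start, $\lambda_1^\infty>0$ and $\|f_{1k}^t/f_{1k}^\infty-1\|$ is of exact order $t^{-1/2}$.*

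**Proof:** (i) Take $b=b(\eta)$ and write $a=\eta yP^{1/2}$. Then (26) becomes

$$\mathcal E=\eta^4\Big\{-\frac{y^2}2+\frac{1-\alpha_2}{12}\Big(\frac1P-3\Big)y^4\Big\}+\mathcal R. \tag{29}$$

Start at $\lambda=3/10$ and $y=1$. For small $\eta$ we then have $\mathcal E\le-\eta^4/4$, and by Lemma 1 this persists at every iteration. Since $\mathcal R\ge0$, $1/P\ge4$ and $1-\alpha_2\ge c_0/2$, it forces $1/2\le y^2\le12/c_0$.

As long as $\lambda\in[1/5,2/5]$, equation (26) therefore gives $\mathcal E_\lambda=O(\eta^4)$ and $\mathcal E_a=O(\eta^3)$. By (28), $\lambda'-\lambda=O(\eta^4)$. Hence $\lambda$ stays in this interval for at least $c\eta^{-4}$ iterations.

During these iterations, the derivative of (29) in $\lambda$ with $y$ fixed is

$$\mathcal E_\lambda+\frac{(1-2\lambda)a}{2P}\,\mathcal E_a=-\eta^4\,\frac{(1-\alpha_2)(1-2\lambda)y^4}{12P^2}+O(\eta^6).$$

It follows that $|\mathcal E_\lambda|+|\mathcal E_a|\ge c\eta^4$. By (27), one of the two weights changes by at least $c\eta^4$. Then (12) and Pinsker's inequality give $\Delta_t\ge c\eta^8$. Taking $\eta^4$ to be a large constant multiple of $\varepsilon$ proves (i).

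(ii) Take $b=b_0$. For $\lambda\in[1/5,2/5]$ and small $a>0$, equations (26) and (28) give

$$ca^3\le a-a'\le Ca^3,\qquad|\lambda'-\lambda|\le Ca^4\le Ca(a-a').$$

Start at $\lambda=3/10$ and a small $a=a_*>0$. By induction, $a$ stays positive and decreases, and the total movement of $\lambda$ is at most $Ca_*^2<1/10$. The increments of $a^{-2}$ lie between two positive constants, so $a$ is of exact order $t^{-1/2}$ at iteration $t$. Thus $f_{1k}^\infty=\bar g_k$, and $\|f_{1k}/\bar g_k-1\|=a/\lambda$ has the stated order. □

**Remark:** The choice $f_{1k}=f_{2k}=\bar g_k$ is a fixed point with $\ell=0$, whatever the proportions. The start in part (i) produces a parameter $\theta^0$ with $\lambda_1=3/10$ and $\ell(\theta^0)\le-\eta^4/4$. So the algorithm need not reach a global minimizer, even when the proportions are frozen. Convexity of $\ell$ in the joint densities $f_j$ does not prevent this, because the product densities do not form a convex set.

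### 5.3 Small bandwidths

Lemma 1 gives $T(\varepsilon)\le(r+1)\varepsilon^{-2}\log m$ for every bandwidth. Among bounds that are uniform in the bandwidth, this has the best possible order.

**Theorem 4.** *Let $m\ge2$, $r\ge2$ and $\Omega=[-1,1]^r$, and use the Gaussian kernel. There is $c_r>0$, depending only on $r$, such that for every small $\varepsilon>0$, some sample, start and bandwidth give $\Delta_t>\varepsilon^2$ for all $t<c_r/\varepsilon^2$.*

**Proof:** Take $2N$ distinct points $z_i(1,\dots,1)$ in $\Omega$, with positive weights $w_{ij}$. After an M-step, $f_{jk}(u)/\bar g_k(u)$ is an average of the numbers $w_{ij}/\lambda_j$ with coefficients proportional to $K_h(u-z_i)$. At $u=z_i+hv$, with $v$ fixed, the $i$th coefficient tends to one as $h\to0$. By dominated convergence, $\phi_{jk}(z_i)\to\log(w_{ij}/\lambda_j)$, locally uniformly in the weights. The update of the weights therefore converges locally uniformly to

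$$w'_{ij}\propto\lambda_j(w_{ij}/\lambda_j)^r.$$

Give the points the starting log-odds $\pm r^{-l-1}$, $l=0,\dots,N-1$. Under the limiting update, symmetry keeps both proportions at $1/2$, so the log-odds of $w^t$ are $\pm r^{t-l}$. For $0\le t<N$, the two points with $l=t$ contribute $D_r/N$ to (12), where $D_r>0$ is the divergence of the Bernoulli law with log-odds $1$ from that with log-odds $r$.

Only finitely many iterations are involved. Hence, for all small $h$, the actual algorithm has $\Delta_t>D_r/(2N)$ for every $t<N$. Take $N=\lfloor D_r/(2\varepsilon^2)\rfloor$. □

## 6 Discussion

For the Gaussian kernel with $r\ge2$ and a fixed bandwidth $h\le1$, Theorems 1 and 3 show that the worst-case number of iterations over all samples in $[-1,1]^r$ is $\varepsilon^{-1+o(1)}$. If the bandwidth is unrestricted, Lemma 1 and Theorem 4 show that it is of exact order $\varepsilon^{-2}$. The smoothing that was introduced to obtain a descent property is thus also what halves the exponent.

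As an illustration, suppose that the algorithm is stopped once the total smoothed loglikelihood of $n$ observations improves by at most one, so that $\varepsilon=n^{-1/2}$. At a fixed bandwidth, Theorem 1 guarantees termination within order $n^{1/2}\log^\nu n$ iterations. The descent identity alone gives order $n$.

Our results concern the algorithm with its integrals computed exactly. We have not estimated $C$ and $\nu$. The proof makes them large for small $h$, and Theorem 4 shows that they cannot both stay bounded as $h\to0$. Condition (3) excludes kernels of bounded support that slide along the line, such as the Epanechnikov kernel. We do not know whether the logarithmic factor in Theorem 1 is necessary. Nor do we know whether the densities of a component must converge when its proportion tends to zero, although such a component has no effect on the limiting mixture.

## Appendix: Near-critical values of analytic functions

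We prove Lemma 6 by the method of Yomdin (1983), which approximates $R$ by a polynomial and then follows a semialgebraic curve through its nearly critical points. Two standard facts are used.

(a) A semialgebraic function of one real variable is, off a finite set, locally continuous and either constant or strictly monotone (van den Dries, 1998, Chapter 3).

(b) Suppose that a subset of the line is defined by a first-order formula whose polynomials have arbitrary real coefficients and degree at most $N$, where $N\ge2$. Then it is a union of at most $N^\nu$ points and intervals, where $\nu$ depends only on the numbers of variables and of polynomials in the formula. This follows from cylindrical algebraic decomposition (Basu et al., 2006, Chapter 11).

**Proof of Lemma 6:** Cover $\Xi$ by finitely many cubes of half-side $\rho/4$ centered in $\Xi$. It is enough to treat one of them. Rescale it to $[-1,1]^d$, which only shrinks the gradient. Now $R$ is bounded by $A$ on the polydisc of radius 4, so its Taylor coefficients of total degree $i$ are at most $A4^{-i}$ in absolute value.

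There is therefore a real Taylor polynomial $\Pi$ of degree at most $N$, with $2\le N=O(\log(1/\varepsilon))$, such that $|R-\Pi|\le\varepsilon$ and $|\nabla R-\nabla\Pi|\le\varepsilon$ on the cube. The values to be covered lie within $\varepsilon$ of $\Pi(W)$, where

$$W=\{\xi\in[-1,1]^d:|\nabla\Pi(\xi)|^2\le4\varepsilon^2\}.$$

For $v\in\Pi(W)$, let $\zeta(v)$ be the lexicographically least point of the compact set $W\cap\{\Pi=v\}$. The map $\zeta$ is semialgebraic. Call a real number *regular* if it lies in an open interval of one of two kinds: either the interval is disjoint from $\Pi(W)$, or it is contained in $\Pi(W)$ and each coordinate of $\zeta$ is continuous and constant or strictly monotone on it.

By (a), only finitely many numbers are not regular. They are defined by a first-order formula whose shape depends only on $d$ and whose polynomials have degree at most $2N$. By (b), there are at most $(2N)^\nu$ of them, with $\nu$ depending only on $d$.

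Each complementary interval is either disjoint from $\Pi(W)$ or contained in it. In the second case every coordinate of $\zeta$ is continuous and monotone on the whole interval, so $\zeta$ traces a curve in $W$ of length at most $2d$. Since $\Pi(\zeta(v))=v$ and $|\nabla\Pi|\le2\varepsilon$ along this curve, the interval has length at most $4d\varepsilon$. The $\varepsilon$-neighborhood of $\Pi(W)$ is thus covered by $O(N^\nu)$ intervals of length $\varepsilon$. □
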